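# The number of hidden neurons needed for probabilistic inference with stochastic association modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Pecevski and Maass (2016) proposed that networks of winner-take-all modules learn probabilistic inference through spike-timing-dependent plasticity (STDP), and suggested that few hidden neurons often suffice. For their idealized modules and binary variables, we determine the worst-case number of hidden neurons up to constant factors in the exponent.

Consider first a cause with $m$ effects, each with its own independent competing cause and with the same strictly positive probability table. Either one hidden neuron per value is exact, or $2^{\Theta(m)}$ are needed to approximate the posterior for all evidence, within any fixed error below $1/2$. This holds for arbitrary weights, and hence for every learning rule.

For a general factor graph, the hardest distribution requires $2^{\Theta(\nu)}$ hidden neurons, where $\nu$ is a matching number of the Markov blanket. If the weights globally minimize the objective of STDP, it requires $2^{\Theta(\varphi)}$, where $\varphi$ counts disjoint loops through the variable. The main tool is a lower bound for ratios of matrices of small nonnegative rank with unbounded entries. It also shows that the communication class PP is not contained in UPostBPP.

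## Significance statement

A model of inference in the brain has to work for variables that interact with many others. We identify which interactions are expensive for a model built from cortical winner-take-all motifs. Neither the number of inputs nor the number of modes is decisive. Explaining away across many cues can make every small circuit of this type fail on some evidence, and no plasticity rule can repair this. In our central example, one fixed layer of coincidence detectors removes the obstacle.

## Introduction

Networks of stochastic spiking neurons can answer probabilistic queries by sampling, provided that the neurons for each variable fire according to its conditional distribution given the others (Buesing et al., 2011). A generic circuit for this purpose uses a number of auxiliary neurons that is exponential in the size of the variable's Markov blanket (Pecevski et al., 2011).

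Pecevski and Maass (2016) replaced this circuit by a *stochastic association module*, whose hidden neurons learn a mixture model through STDP and intrinsic plasticity. They proved convergence to a local optimum for any number of hidden neurons. They suggested that about as many neurons as the distribution has main modes may be enough. They left open which distributions with large Markov blankets can be handled, and what is gained by stacking such networks.

These questions are harder than they look, because inference uses only the *ratio* of two mixtures. Each mixture may be a very poor model of the data while the ratio is exact. Lower bounds for modelling the joint distribution therefore do not apply. Moreover, firing rates are exponential in the weights, so a neuron that responds to very few inputs can dominate any average that one takes.

We overcome this by rescaling the firing rates in a way that leaves the output of the module unchanged. The result is an exponential lower bound for explaining away that holds for all weights. We then find, for every factor graph over binary variables, one graph parameter that governs the worst-case size of the best possible module. A second parameter governs the worst-case size of a module that is optimal for the objective of STDP. The two sizes can differ exponentially.

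## Results

All variables take values $\pm1$. A module for a variable $z$ receives the variables $\mathbf x$ of its Markov blanket and has $J$ hidden neurons for each value $l$ of $z$. A membrane potential is a bias plus one weight for each input. The firing rate is its exponential, and is thus a *product function* $h^l_j(\mathbf x)=\prod_i h^l_{ji}(x_i)$ with nonnegative factors. We allow zero factors, as limits of large negative weights.

As in the theory of Pecevski and Maass (2016), postsynaptic potentials are rectangular, lateral inhibition is instantaneous, and silent periods are negligible. The module then outputs $z=+1$ with probability

$$r(\mathbf x)=\frac{A(\mathbf x)}{A(\mathbf x)+B(\mathbf x)},\qquad A=\sum_{j=1}^J h^+_j,\quad B=\sum_{j=1}^J h^-_j. \tag{1}$$

We call the module *$\varepsilon$-accurate* for a target distribution $p^*$ if $A+B>0$ and $|r(\mathbf x)-p^*(z=+1\mid\mathbf x)|\le\varepsilon$ for all $\mathbf x$. It is *exact* if this holds with $\varepsilon=0$.

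When all other variables are clamped, $r(\mathbf x)$ is the answer of the whole network. Accurate modules are therefore necessary for answering arbitrary queries. Conversely, a network of exact modules is a Gibbs sampler, and for strictly positive $p^*$ it answers every query correctly in the long run.

### Explaining away requires exponentially many hidden neurons, whatever the weights

Let $z$ be a uniformly distributed cause with effects $c_1,\dots,c_m$. Each effect $c_i$ has a second parent $u_i$. The causes $z,u_1,\dots,u_m$ are independent and have strictly positive priors. All effects use the same strictly positive table $p(c\mid z,u)$. We call this Bayesian network the *explaining-away network*. For instance, $z$ may be the shape of an object, and $u_i$ and $c_i$ the reflectance and shading of its $i$-th patch (Knill and Kersten, 1991).

The posterior log-odds of $z$ are $\sum_i L(c_i,u_i)$, where

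$$L(c,u)=\log\frac{p(c\mid +1,u)}{p(c\mid -1,u)}=\lambda\,cu+\lambda_1c+\lambda_2u+\lambda_0 . \tag{2}$$

If $\lambda=0$, one hidden neuron per value is exact. For **every** fixed table with $\lambda\ne0$, including the leaky noisy-OR, and every fixed $\varepsilon\in(0,1/2)$, the smallest $\varepsilon$-accurate module has $J=2^{\Theta(m)}$ (Theorem 1 in Methods).

The dependence on the strength of the interaction can also be determined. Let $\sigma(t)=1/(1+e^{-t})$. For the *parity table* $p(c\mid z,u)=\sigma(\lambda zcu)$ with $0<\lambda\le1$, the smallest $J$ satisfies

$$\Omega(\lambda m)-O(1)\ \le\ \log J\ \le\ O(\lambda m+\log m)+O(1), \tag{3}$$

with constants that depend only on $\varepsilon$.

The lower bounds remain true for *two-compartment neurons*, whose membrane potential is an arbitrary function of $\mathbf c$ plus an arbitrary function of $\mathbf u$. For a related network, they extend to all tree-structured models with hidden variables (Corollary 2).

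### Example 1: The number of modes does not predict the size of a module

The shading table of Pecevski and Maass (2016, Table 4) is the parity table with $\sigma(\lambda)=0.87$. Give each $u_i$ the prior $p^*(u_i=+1)=0.9$. Given $z$, the pair $(u_i,zc_i)$ takes the values $(+,+)$, $(+,-)$, $(-,-)$, $(-,+)$ with probabilities $0.783$, $0.117$, $0.087$, $0.013$.

Only the first of these is a local maximum under flips of single variables. Hence $p^*(\mathbf c,\mathbf u\mid z)$ has exactly one mode for each $z$. An accurate module nevertheless needs $2^{\Omega(m)}$ hidden neurons.

The cost comes from reporting a probability. The choice $A=\sum_i\mathbf 1[c_i=u_i]$, $B=\sum_i\mathbf 1[c_i\ne u_i]$ uses only $J=2m$, and its output is always on the correct side of $1/2$.

### Two graph parameters determine the worst-case size of a module

Fix a factor graph and a variable $z$. Let $G$ be the graph that joins two variables whenever they share a factor. The Markov blanket $\Gamma$ is the set of neighbors of $z$ in $G$.

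- The *matching number* $\nu$ is the largest number of disjoint pairs of variables in $\Gamma$ such that each pair occurs together with $z$ in some factor.
- The *loop number* $\varphi$ is the largest number of cycles of $G$ through $z$ that pairwise share no other vertex.

Always $\nu\le\varphi\le|\Gamma|/2$. We consider strictly positive targets that factorize according to the graph.

With freely chosen weights, $4^\nu$ hidden neurons per value suffice for every target, and some target needs $2^{\Omega(\nu)}$ (Theorem 2).

STDP does not choose the weights freely. It descends the objective

$$\mathcal U(\boldsymbol\theta)=D_{KL}\big(p^*(z,\mathbf x)\,\|\,p(z,\mathbf x;\boldsymbol\theta)\big),\qquad p(l,\mathbf x;\boldsymbol\theta)=\sum_{j=1}^J\pi_{lj}\prod_i q_{lji}(x_i), \tag{4}$$

where $\pi$ and the $q_{lji}$ are probability distributions. Call a module *$\mathcal U$-optimal* if it is a global minimizer of (4).

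If $J\ge4^\varphi$, every $\mathcal U$-optimal module is exact. If $J\le2^{\lfloor(\varphi-1)/2\rfloor}$, there is a target for which every $\mathcal U$-optimal module errs by at least $1/10$ on 99% of the examples (Theorem 3). For that same target, one suitably chosen neuron per value would be exact. The objective spends all neurons on correlations that are irrelevant to $z$, and the module then counts one piece of evidence twice.

### Example 2: A second level removes the exponential cost of explaining away

Give each pair $(c_i,u_i)$ in the explaining-away network four fixed coincidence detectors, one for each joint value. Feed their outputs into a module with one hidden neuron per value of $z$. This circuit has $4m+2$ hidden neurons.

With decreasing learning rates, the plasticity rules of Pecevski and Maass converge almost surely to the exact posterior (Proposition 1). Together with Theorem 1, this gives an exponential separation between one and two levels.

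## Discussion

The results separate two sources of cost. Interactions of $z$ with disjoint pairs of variables are expensive because of the architecture. Further loops through $z$ are expensive because of the learning objective.

For a family of factor graphs with $K$ variables, accurate networks of size polynomial in $K$ exist for all strictly positive targets exactly when $\max_z\nu=O(\log K)$. If the modules must be $\mathcal U$-optimal and the tolerated error is below $1/10$, the condition becomes $\max_z\varphi=O(\log K)$.

### Related work

Exponential lower bounds are known for representing joint distributions by mixtures of products and by related circuits (Martens and Medabalimi, 2014; Montúfar and Morton, 2015; Leland and Choi, 2025). They do not constrain a ratio such as (1).

Our graph-theoretic upper bounds use conditioning on a cutset (Pearl, 1988). The gap between generative and discriminative training is well known (Ng and Jordan, 2002), as is the miscalibration of naive Bayes (Domingos and Pazzani, 1997). Theorem 3 determines how many mixture components are needed to rule out this miscalibration. Its proof uses the standard description of mixtures through total correlation (see Ver Steeg and Galstyan, 2014).

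The closest predecessors of Theorem 1 are in communication complexity. Klauck (2003) proved an exponential lower bound for a majority function when $A$ and $B$ are unweighted sums of indicators of rectangles. Lemma 1 below is in the spirit of that result. Göös et al. (2018) separated PP from the model with arbitrarily weighted rectangles, and asked whether general nonnegative rank-one terms are more powerful. Such terms define the class UPostBPP, and they are what a hidden neuron computes. To our knowledge, the separation of PP from UPostBPP had remained open.

Lower bounds for unbounded weights have relied on sign-rank, also for noiseless winner-take-all circuits (Forster, 2002; DiCicco et al., 2024). By Example 1, sign-rank is only linear here. Bun and Juvekar (2026) showed that UPP is not closed under intersection, which implies that UPP is not contained in UPostBPP. That argument does not extend to the smaller class PP, which is closed under intersection.

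Our proof uses the rectangle lemma of Razborov (1992) and the four-valued gadget of Göös and Pitassi (2018), which builds on Zhang (2009). Rescaling to a balanced position is also the idea behind Forster's theorem. The new step combines matrix scaling with truncation, and so replaces an unbounded rank-one term by a bounded one of large mass.

### Predictions and questions for further research

Within this model, a small circuit that reports accurate posteriors under explaining away must combine effects nonlinearly with their competing causes before the final competition. This could happen in an earlier layer or on a shared dendritic branch. Separate compartments for the two streams do not suffice if their outputs are only added.

Three limitations remain. The lower bounds in Theorems 1 and 2 concern the worst evidence, which may be rare, and a bound for typical evidence and arbitrary weights is open. Theorem 3 concerns global minimizers and does not assert that STDP reaches them. Finally, the first level in Example 2 is fixed rather than learnt.

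### Summary

For idealized modules over binary variables, the worst-case number of hidden neurons is exponential in the matching number if the weights are free. It is exponential in the loop number if the weights minimize the objective of STDP.

## Methods

We first prove the bounds for explaining away. We then treat general factor graphs and the two-level circuit. Logarithms are natural unless a base is shown.

### Size of a module for the explaining-away network

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. Let $J_m$ be the least $J$ for which there is an $\varepsilon$-accurate module for $z$ in the explaining-away network.*

*(a) If $\lambda=0$ in (2), then $J_m=1$. Otherwise $a\,e^{am}\le J_m\le2^m$, where $a>0$ depends only on $\varepsilon$ and the table.*

*(b) For the parity table with $\lambda>0$,*
$$a\,e^{a\min(\lambda,1)m}\ \le\ J_m\ \le\ \lceil18\,m\,\varepsilon^{-4}e^{10\lambda m}\rceil ,$$
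*where $a>0$ depends only on $\varepsilon$.*

*The lower bounds also hold for two-compartment neurons.*

We restrict the module to two sets of nearly ambiguous evidence, one for each value of $z$. Lemma 1 shows that a bounded rank-one function of large mass cannot be concentrated on just one of them. Lemma 2 lets us extend this to unbounded functions. Theorem 1* is the resulting statement about matrices.

**Definitions and cited results.** For $\alpha,\beta\in\mathbb Z_4$, put $V(\alpha,\beta)=+1$ if $\alpha+\beta\in\{0,1\}$ and $V(\alpha,\beta)=-1$ otherwise. This gadget has three properties.

(V1) For $\alpha,\beta\in\{0,1\}$, we have $V=-1$ exactly when $\alpha=\beta=1$.

(V2) Adding $2$ to either argument changes the sign of $V$.

(V3) The eight maps $(\alpha,\beta)\mapsto(\alpha+s,\beta-s)$ and $(\alpha,\beta)\mapsto(1-\alpha+s,-\beta-s)$, for $s\in\mathbb Z_4$, act separately on the two arguments. The images of any pair are exactly the eight pairs with the same value of $V$.

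Let $n$ be odd. Let $\mu_t$ be the uniform distribution on the pairs $(\boldsymbol\alpha,\boldsymbol\beta)\in\mathbb Z_4^n\times\mathbb Z_4^n$ with $V(\alpha_i,\beta_i)=-1$ for exactly $t$ indices $i$. By (V3), both of its marginals are uniform. Put

$$S_\pm=\Big\{\textstyle\sum_iV(\alpha_i,\beta_i)=\pm1\Big\},\qquad \mu_\pm=\mu_{(n\mp1)/2},\qquad \mu=\tfrac12(\mu_++\mu_-).$$

Thus $\mu_\pm$ is uniform on $S_\pm$. We write $\mu(fg)$ for the expectation of $f(\boldsymbol\alpha)g(\boldsymbol\beta)$. A *rectangle* is a product set $X\times Y$.

*Rectangle lemma* (Razborov, 1992). There are constants $\kappa\in(0,1)$ and $\delta_0>0$ with the following property. For every large $\ell\equiv3\pmod 4$ there are distributions $D_0,D_1$ on pairs of subsets of $\{1,\dots,\ell\}$, supported on pairs with no common element and with exactly one common element respectively, such that every rectangle $R$ satisfies $D_1(R)\ge\kappa D_0(R)-2^{-\delta_0\ell}$.

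*Scaling theorem* (Sinkhorn and Knopp, 1967). If a nonnegative square matrix has the same support as some doubly stochastic matrix, then it can be made doubly stochastic by multiplying its rows and columns by positive numbers.

Put $\delta=\delta_0/5$.

**Lemma 1.** *For large $n$, all $t\in[n/4,3n/4]$ and all $f,g:\mathbb Z_4^n\to[0,1]$,*
$$\mu_{t\pm1}(fg)\ge\kappa\,\mu_t(fg)-2^{-\delta n}.$$

*Proof.* Since $f=\int_0^1\mathbf 1[f>s]\,ds$, and likewise for $g$, it suffices to treat rectangles.

Choose $\ell\equiv3\pmod4$ with $n/5\le\ell\le n/4$. Write a pair of subsets as two vectors in $\{0,1\}^\ell$. Append $t$ coordinates $(1,1)$ and $n-t-\ell$ coordinates $(0,0)$. Then permute the $n$ coordinates uniformly at random, and apply to each an independent uniformly chosen map from (V3).

By (V1) and (V3), a disjoint pair becomes a sample from $\mu_t$, and a pair with one common element becomes a sample from $\mu_{t+1}$. For fixed random choices, the preimage of a rectangle is a rectangle. Applying the rectangle lemma and averaging gives the claim for $t+1$.

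Adding $2$ to every $\alpha_i$ exchanges $\mu_t$ and $\mu_{n-t}$, which gives the claim for $t-1$. ∎

**Lemma 2.** *There is a constant $\zeta>0$ such that, for large $n$, all sets $X,Y\subseteq\mathbb Z_4^n$ of density at least $2^{-\zeta n}$ satisfy $\mu(X\times Y)\ge2^{-\delta n/2}$.*

*Proof.* Choose $\zeta\le1/16$ with $\sqrt\zeta\log_2(1/\kappa)+2\zeta\le\delta/4$.

The uniform distribution on pairs is the mixture of the $\mu_t$ with $t\sim\mathrm{Bin}(n,1/2)$. It gives $X\times Y$ mass at least $2^{-2\zeta n}$. By Hoeffding's inequality, the event $|t-n/2|>\sqrt\zeta\,n$ has probability at most $2e^{-2\zeta n}$, which is below $2^{-2\zeta n-1}$ for large $n$. Hence some $t$ with $|t-n/2|\le\sqrt\zeta\,n$ has $\mu_t(X\times Y)\ge2^{-2\zeta n-1}$.

At most $\sqrt\zeta\,n+1$ applications of Lemma 1 lead from $t$ to either of $(n\mp1)/2$. Therefore

$$\mu_\pm(X\times Y)\ge\kappa^{\sqrt\zeta n+1}2^{-2\zeta n-1}-\frac{2^{-\delta n}}{1-\kappa}\ge\frac\kappa2\,2^{-\delta n/4}-\frac{2^{-\delta n}}{1-\kappa}.$$

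For large $n$ this exceeds $2^{-\delta n/2}$. ∎

**Theorem 1\*.** *For every $\gamma\in(0,1)$ there is $a'>0$ such that the following holds for all large odd $n$. Let each of $A$ and $B$ be a sum of at most $J$ terms $f(\boldsymbol\alpha)g(\boldsymbol\beta)$ with arbitrary $f,g\ge0$. Suppose that $A+B>0$ on $S_+\cup S_-$, and that*

$$\frac A{A+B}\ge\frac{1+\gamma}2\ \text{ on }S_+,\qquad \frac A{A+B}\le\frac{1-\gamma}2\ \text{ on }S_- .$$

*Then $J\ge2^{a'n-4}$.*

*Proof.* **Step 1: amplification.** Choose an integer $k$ with $\big(\frac{1+\gamma}{1-\gamma}\big)^k\ge16/\kappa$, and replace $A$ and $B$ by their entrywise $k$-th powers. Together they now have $N\le2J^k$ terms $f_jg_j$, and

$$A\ge\tfrac{16}\kappa B\ \text{ on }S_+,\qquad B\ge\tfrac{16}\kappa A\ \text{ on }S_-. \tag{5}$$

It suffices to prove $8N>2^{\zeta n}$, which gives the claim with $a'=\zeta/k$. Suppose instead that $8N\le2^{\zeta n}$.

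**Step 2: scaling.** The entrywise product $\mu\cdot(A+B)$ has the same support as $\mu$, and $\mu$ has uniform marginals. By the scaling theorem, we can multiply all $f_j$ by one positive function of $\boldsymbol\alpha$, and all $g_j$ by one positive function of $\boldsymbol\beta$, so that

$$\omega=\mu\cdot(A+B)$$

is a probability distribution with uniform marginals. This preserves (5).

Let $\omega_j=\mu\cdot f_jg_j$, and let $p_j$ be its total mass, so that $\sum_jp_j=1$. The *wrong side* of a term is $S_-$ if the term belongs to $A$, and $S_+$ if it belongs to $B$. By (5),

$$\sum_j\omega_j(\text{wrong side of }j)\le\frac1{1+16/\kappa}<\frac\kappa{16}. \tag{6}$$

**Step 3: truncation.** Fix a term with $p_j\ge1/(2N)$ and write $f,g$ for $f_j,g_j$. Let $F$ be the smallest value of $f$ with $\omega_j(f>F)\le p_j/4$. Then $F>0$, and minimality gives $\omega_j(f\ge F)>p_j/4$. Define $F'$ from $g$ in the same way.

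Since $\omega\ge\omega_j$ and $\omega$ has uniform marginals, the sets $\{f\ge F\}$ and $\{g\ge F'\}$ have density at least $p_j/4\ge2^{-\zeta n}$. Lemma 2 gives

$$p_j=\mu(fg)\ge FF'\,2^{-\delta n/2}. \tag{7}$$

The functions $\tilde f=f\,\mathbf 1[f\le F]/F$ and $\tilde g=g\,\mathbf 1[g\le F']/F'$ take values in $[0,1]$. Put $s=\mu(\tilde f\tilde g)$. Then

$$FF's=\omega_j(f\le F,\ g\le F')\ge p_j/2. \tag{8}$$

By (7) and (8), $s\ge2^{-\delta n/2-1}$.

**Step 4: both sides receive mass.** One of $\mu_\pm(\tilde f\tilde g)$ is at least $s$. By Lemma 1, the other is at least $\kappa s-2^{-\delta n}$, which is at least $\kappa s/2$ for large $n$. For both signs, (8) now gives

$$\omega_j(S_\pm)=\tfrac12\mu_\pm(fg)\ge\tfrac12FF'\cdot\tfrac{\kappa s}2\ge\tfrac\kappa8\,p_j .$$

The terms with $p_j\ge1/(2N)$ have total mass at least $1/2$. They therefore contribute at least $\kappa/16$ to the left side of (6), a contradiction. ∎

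**Proof of the lower bounds in Theorem 1.** Let $\lambda\neq0$. Define

$$\mathbf c_0=(+,+,+,+),\quad\mathbf c_1=(+,+,-,-),\quad\mathbf u_0=(+,+,+,-),\quad\mathbf u_1=(+,-,+,+),$$

and put $\mathbf c_{\alpha+2}=-\mathbf c_\alpha$ and $\mathbf u_{\beta+2}=-\mathbf u_\beta$. A direct check and (V2) give $\langle\mathbf c_\alpha,\mathbf u_\beta\rangle=2V(\alpha,\beta)$.

Encode $\alpha$ by the eight effects $(\mathbf c_\alpha,-\mathbf c_\alpha)$, and $\beta$ by the eight causes $\operatorname{sign}(\lambda)(\mathbf u_\beta,-\mathbf u_\beta)$. Both vectors have coordinate sum zero. By (2), these eight pairs contribute $4|\lambda|V(\alpha,\beta)+8\lambda_0$ to the log-odds.

Put $\gamma=\frac12-\varepsilon$, $D=\max|L|$ and

$$R=\Big\lceil\frac{D+\log(2/\gamma)}{4|\lambda|}\Big\rceil .$$

Encode each coordinate of $(\boldsymbol\alpha,\boldsymbol\beta)$ in this way $R$ times. This uses $8Rn$ pairs and produces the offset $8Rn\lambda_0$, which we cancel with the remaining pairs.

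Because $L$ is a log-likelihood ratio that is not identically zero, it takes a positive and a negative value. Let $d$ be the smaller of their absolute values. Let $n$ be the largest odd integer with $8Rn(1+|\lambda_0|/d)\le m$. Fix the remaining pairs one at a time, using the negative value if the current offset is positive and the positive value otherwise.

While the offset exceeds $D$ in absolute value, each step reduces its absolute value by at least $d$. Once it lies in $[-D,D]$, it stays there. At least $8Rn|\lambda_0|/d$ pairs are available, so the final offset lies in $[-D,D]$.

The log-odds are now at least $4|\lambda|R-D\ge\log(2/\gamma)$ on $S_+$, and at most $-\log(2/\gamma)$ on $S_-$. Since $\sigma(\log(2/\gamma))\ge1-\gamma/2$, an $\varepsilon$-accurate module has $r\ge(1+\gamma)/2$ on $S_+$ and $r\le(1-\gamma)/2$ on $S_-$. The rate of every hidden neuron has the form $f(\boldsymbol\alpha)g(\boldsymbol\beta)$, also for two-compartment neurons. Theorem 1* therefore applies.

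For a fixed table, $n\ge\Omega(m)-2$. For the parity table, $\lambda_0=0$ and $D=\lambda$, so $n\ge\Omega(\min(\lambda,1)m)-2$ with a constant that depends only on $\varepsilon$. If $n$ is too small for Theorem 1*, the claimed bounds follow from $J\ge1$ after decreasing $a$. ∎

**Proof of the upper bounds in Theorem 1.** If $\lambda=0$, then $A=\exp\sum_iL(c_i,u_i)$ and $B=1$ are product functions. For any table, the $2^m$ functions $\mathbf 1[\mathbf u=\mathbf u']\prod_ip(c_i\mid l,u_i')$ for each $l$ give an exact module.

For the parity table put $\rho=\tanh(\lambda/2)$, so that $\rho\le\lambda/2$ and $1-\rho\ge e^{-\lambda}$. The posterior odds are $A^*(\mathbf c,\mathbf u)/A^*(-\mathbf c,\mathbf u)$, where

$$A^*(\mathbf c,\mathbf u)=\prod_i(1+\rho\,c_iu_i)\ge e^{-\lambda m}.$$

Draw a random product function $H=\prod_iH_i$ with independent factors. With probability $1-\rho$ let $H_i=1$. Otherwise let $H_i=(1+s_ic_i)(1+s_iu_i)$ for a uniformly random sign $s_i$. Then $\mathbb EH=A^*$. If $T$ is the number of factors of the second kind, then $H\le4^T$ and $\mathbb E8^T=(1+7\rho)^m\le e^{3.5\lambda m}$.

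Define $\tau$ by $2^\tau=e^{4.5\lambda m}/\varepsilon$, and put $H'=H\,\mathbf 1[T\le\tau]$. Then

$$0\le A^*-\mathbb EH'\le2^{-\tau}\,\mathbb E8^T\le\varepsilon A^*,\qquad 0\le H'\le e^{9\lambda m}/\varepsilon^2 .$$

Let $A$ be the average of $J$ independent copies of $H'$, with $J$ as in (b). By the Chernoff bound, at a given input $A$ differs from $\mathbb EH'$ by more than $\varepsilon\,\mathbb EH'$ with probability at most $2\exp(-J\varepsilon^4e^{-10\lambda m}/6)\le2e^{-3m}$.

Since $4^m\cdot2e^{-3m}<1$, some outcome satisfies $(1-\varepsilon)^2A^*\le A\le(1+\varepsilon)A^*$ at all inputs. Put $B(\mathbf c,\mathbf u)=A(-\mathbf c,\mathbf u)$. The error in the log-odds is at most $\log\frac{1+\varepsilon}{(1-\varepsilon)^2}\le4\varepsilon$, and $\sigma$ is $\frac14$-Lipschitz. ∎

### Consequences for communication protocols and tree-structured models

A UPostBPP protocol uses private randomness and may abort with any probability below one. Given that it does not abort, it must be correct with probability at least $2/3$. Only communication is charged.

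**Corollary 1.** *For odd $m$, computing $\operatorname{sign}\langle\mathbf c,\mathbf u\rangle$ requires UPostBPP communication $\Omega(m)$. Hence $\mathrm{PP}\not\subseteq\mathrm{UPostBPP}$ in communication complexity.*

*Proof.* The probability of each transcript has the form $f(\mathbf c)g(\mathbf u)$, and a protocol of cost $C$ has $2^{O(C)}$ transcripts. Let $A$ and $B$ be the probabilities of the two answers. Apply the encoding above with $L(c,u)=cu$ and $R=1$, followed by Theorem 1* with $\gamma=1/3$. On the other hand, testing one random coordinate has advantage $\Omega(1/m)$, so the PP cost is $O(\log m)$. ∎

A *latent tree model* is a graphical model on a tree whose leaves are the observed variables and whose inner nodes are hidden variables.

**Corollary 2.** *There are Bayesian networks with $O(n)$ binary variables and in-degree three with the following property. For fixed $\varepsilon\in(0,1/2)$, every latent tree model whose conditional for $z$ given all other observed variables is $\varepsilon$-accurate has a hidden variable with $2^{\Omega(n)}$ values.*

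*Proof.* Take a 3-regular graph on $n$ vertices in which every set of $s\le n/2$ vertices has $\Omega(s)$ outgoing edges (Hoory et al., 2006). Let $z,x_1,\dots,x_n$ be independent and uniform. Give each edge $e=\{i,j\}$ two effects $c_e,c'_e$, each with table $\sigma(zcx_ix_j)$. The log-odds of $z$ are $\sum_e(c_e+c'_e)x_ix_j$.

Suppose all hidden variables have at most $J$ values. By duplicating hidden nodes we may assume that the tree has maximum degree three. Some tree edge then has at least $n/3$ of the $x_i$ on each side. Summing over a hidden endpoint of this edge writes $p(z=l,\cdot)$ as a sum of at most $J$ nonnegative terms, each a function of one side times a function of the other.

The 3-regular graph has a matching of size $\Omega(n)$ across this partition. Clamp $c_e=c'_e=1$ on the matching and $c_e=-c'_e$ on all other edges, and fix the unmatched $x_i$. What remains is the posterior for the parity table with $\lambda=2$. The two-compartment form of Theorem 1 gives $J=2^{\Omega(n)}$. ∎

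### Size of a module with freely chosen weights

In this and the next section, a *target* is a strictly positive distribution over binary variables that factorizes according to the given factor graph.

**Theorem 2.** *Every target has an exact module for $z$ with $J=4^\nu$. For each $\varepsilon\in(0,1/2)$, some target requires $J\ge a\,e^{a\nu}$ for $\varepsilon$-accuracy, where $a>0$ depends only on $\varepsilon$.*

*Proof.* Take $\nu$ disjoint pairs $(c_i,u_i)$ as in the definition of $\nu$, and let $C$ be the set of their $2\nu$ variables. By maximality, every factor $\psi_S$ that contains $z$ has at most one variable outside $C\cup\{z\}$. For each value $l$ and each assignment $\mathbf v$ to $C$, the function

$$\mathbf 1[\mathbf x_C=\mathbf v]\prod_{S\ni z}\psi_S(l,\mathbf x)$$

is therefore a product function. The sum over $\mathbf v$ equals $p^*(l\mid\mathbf x)$ times a factor that does not depend on $l$. This gives an exact module.

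For the lower bound take $p^*\propto\exp\big(\frac12z\sum_ic_iu_i\big)$, with all other variables uniform. This is a target, and its posterior is $\sigma(\langle\mathbf c,\mathbf u\rangle)$. Fix all other inputs and apply Theorem 1(b) with $\lambda=1$ and $m=\nu$. ∎

### Size of a module that minimizes the objective of STDP

**Theorem 3.** *(a) If $J\ge4^\varphi$, then for every target every $\mathcal U$-optimal module for $z$ is exact.*

*(b) If $1\le J\le2^{\lfloor(\varphi-1)/2\rfloor}$, then there is a target with only pairwise interactions, and a set of inputs of probability at least $0.99$, on which every $\mathcal U$-optimal module satisfies $|r(\mathbf x)-p^*(z=+1\mid\mathbf x)|\ge1/10$.*

A *$\Gamma$-path* is a path in $G-z$ with two distinct ends in $\Gamma$ and no inner vertex in $\Gamma$. Every cycle through $z$ contains one, and every $\Gamma$-path closes to such a cycle. Thus $\varphi$ is the largest number of vertex-disjoint $\Gamma$-paths. The theorem of Gallai (1961) states that there is then a set $C$ of at most $2\varphi$ vertices of $G-z$ that meets every $\Gamma$-path.

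**Proof of (a).** The variables in $\Gamma\setminus C$ lie in different components of $G-z-C$. They are therefore independent given $z$ and the variables in $C$. Hence $p^*(\mathbf x\mid z=l)$ is a mixture of at most $4^\varphi$ product distributions. The minimum of $\mathcal U$ is zero, so every minimizer reproduces $p^*(z,\mathbf x)$. ∎

**Proof of (b).** We construct a distribution $p^0$ with zeros, determine all of its minimizers, and then perturb it.

**Step 1: independent bits with $J$ equally likely subcubes.** Split $J$ into $\lfloor J/2\rfloor$ and $\lceil J/2\rceil$, and continue recursively until all parts equal $1$. Only the numbers $\lfloor J/2^t\rfloor$ and $\lceil J/2^t\rceil$ can occur at depth $t$.

For each depth and each number $k\ge2$ that occurs there, introduce an independent bit that selects the first part with probability $\lfloor k/2\rfloor/k$. This gives bits $\boldsymbol\xi=(\xi_1,\dots,\xi_b)$ with $b\le2\lceil\log_2J\rceil\le\varphi-1$. A node labelled $k$ is reached with probability $k/J$. The leaves therefore partition the values of $\boldsymbol\xi$ into $J$ subcubes of probability $1/J$.

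**Step 2: the distribution $p^0$.** Take $b+1$ disjoint $\Gamma$-paths. On the $i$-th of the first $b$ paths, the first vertex is $\xi_i$ and every other vertex copies its predecessor.

Let the last path have ends $s$ and $t$. Let $z$ be uniform, and let $s=z$ with probability $3/4$. The next vertex on this path equals $s$ with probability $9/10$, and all later vertices copy their predecessors. All remaining variables are independent and uniform.

The blanket thus consists of $W=(s,t)$, two copies of each $\xi_i$, and uniform bits $\mathbf y$. Given $z$, the blocks $W$, $\xi_i$ and $y_k$ are independent. For every input in the support, $p^0(z=s\mid\mathbf x)=3/4$.

**Step 3: a lower bound on the objective.** By the chain rule, a minimizer of $\mathcal U$ has the correct prior for $z$. For each $l$ it minimizes $D_{KL}(P\|Q)$, where $P=p^0(\mathbf x\mid z=l)$ and $Q=\sum_{j\le J}\pi_j\prod_iq_{ji}$.

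Let this divergence be finite. Draw $\mathbf x$ from $P$, and then draw $j$ from $Q(j\mid\mathbf x)$. The divergence equals that between the two joint laws of $(j,\mathbf x)$, and hence

$$D_{KL}(P\|Q)=D_{KL}(P_j\|\pi)+\sum_i\mathbb E_jD_{KL}(P_{x_i\mid j}\|q_{ji})+T-\sum_iI(j;x_i)+I(j;\mathbf x). \tag{9}$$

Here $H$ denotes entropy, $I$ denotes mutual information, and $T=\sum_iH(x_i)-H(\mathbf x)=H(\boldsymbol\xi)+I(s;t)$. Mutual information is superadditive over independent blocks, so

$$\begin{aligned}\sum_iI(j;x_i)&=I(j;s)+I(j;t)+2\sum_iI(j;\xi_i)+\sum_kI(j;y_k)\\&\le2\Big[I(j;W)+\sum_iI(j;\xi_i)+\sum_kI(j;y_k)\Big]\le2I(j;\mathbf x).\end{aligned} \tag{10}$$

It follows that $D_{KL}(P\|Q)\ge T-I(j;\mathbf x)\ge T-\log J$.

This value is attained. Use one component for each subcube of Step 1, with weight $1/J$ and with the marginals of $P$ conditioned on that subcube. On the support of $P$ this gives

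$$Q(\mathbf x)=J\,P(\boldsymbol\xi)^2\,P(s)\,P(t)\,P(\mathbf y), \tag{11}$$

whose divergence from $P$ is $T-\log J$.

**Step 4: every minimizer satisfies (11).** At a minimizer, the two divergence terms on the right of (9) vanish, both inequalities in (10) are equalities, and $I(j;\mathbf x)=\log J$.

In particular $I(j;y_k)=0$ and $I(j;s)=I(j;t)=I(j;W)$. The law of $j$ given $(s,t)$ thus depends only on $s$, and also only on $t$. All four values of $(s,t)$ have positive probability, so $j$ is independent of $W$.

Consequently

$$\log J=\sum_iI(j;\xi_i)\le I(j;\boldsymbol\xi)\le H(j)\le\log J.$$

So $j$ is uniform, $j$ is a function of $\boldsymbol\xi$, and the $\xi_i$ are independent given $j$. Since $j$ was drawn from $Q(j\mid\mathbf x)$, only one component contributes to $Q(\mathbf x)$ at each point of the support. Its weight is $1/J$ and its factors are the conditional marginals. Each of the two copies of $\boldsymbol\xi$ contributes $P(\boldsymbol\xi\mid j)=JP(\boldsymbol\xi)$. This proves (11).

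Only $P(s)P(t)$ in (11) depends on $l$. We have $p^0(s=z)=3/4$ and $p^0(t=z)=7/10$. Every $\mathcal U$-optimal module therefore assigns to the event $z=s$ the probability $7/8$ if $s=t$, and $9/16$ if $s\ne t$. The true value is $3/4$, so the error is at least $1/8$ on the whole support $\Omega$ of $p^0(\mathbf x)$.

**Step 5: a strictly positive target.** Let every copying step err independently with probability $\eta>0$. The resulting distribution $p^\eta$ is a target with pairwise interactions, and still $p^\eta(z=s\mid\mathbf x)=3/4$. Write $\mathcal U_\eta$ for its objective. Minimizers exist, because the parameter space is compact and the divergence is lower semicontinuous.

Suppose that along a sequence $\eta\to0$ some minimizer $\boldsymbol\theta_\eta$ has error below $1/10$ at a point of $\Omega$. Pass to a subsequence on which this point is fixed and $\boldsymbol\theta_\eta\to\boldsymbol\theta$. For every $\boldsymbol\theta'$ with strictly positive entries, joint lower semicontinuity gives

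$$\mathcal U_0(\boldsymbol\theta)\le\liminf\mathcal U_\eta(\boldsymbol\theta_\eta)\le\lim\mathcal U_\eta(\boldsymbol\theta')=\mathcal U_0(\boldsymbol\theta').$$

Such $\boldsymbol\theta'$ are dense, and $\mathcal U_0$ is continuous wherever it is finite. Hence $\boldsymbol\theta$ minimizes $\mathcal U_0$. Its model is positive on $\Omega$, so the outputs at the fixed input converge. This contradicts Step 4.

Finally, $p^\eta(\Omega)\to1$, so every sufficiently small $\eta$ gives the required target. ∎

### Learning in the two-level circuit

The following observation is elementary. Circuits with auxiliary neurons for each factor appear in Pecevski et al. (2011), and Hebbian learning on fixed conjunctive features in Nessler et al. (2008).

Write $v_i=(c_i,u_i)$. With one hidden neuron per value, the rules of Pecevski and Maass (2016), in their normalized parameters, make the following updates on the $n$-th example:

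$$\Delta w^l_{iv}=\eta_n\mathbf 1[z=l]\big(\mathbf 1[v_i=v]\,e^{-w^l_{iv}}-1\big),\qquad \Delta b^l=\eta_n\big(\mathbf 1[z=l]\,e^{-b^l}-1\big).$$

**Proposition 1.** *Let the examples be independent samples from the explaining-away network, and let $\eta_n>0$ satisfy $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. Let the parameters be clipped to a compact interval that contains all $\log p^*(v_i=v\mid z=l)$ and $\log p^*(z=l)$. Then, from any initial values in this interval, $w^l_{iv}$ and $b^l$ converge almost surely to these logarithms, and the limiting circuit is exact.*

*Proof.* Each parameter evolves separately and has updates of size $O(\eta_n)$. Its mean update is $\eta_n$ times a function that vanishes at the stated limit and whose derivative is bounded above by a negative constant on the interval. The squared distance $Z_n$ to the limit therefore satisfies

$$\mathbb E[Z_{n+1}\mid\text{past}]\le(1-C_1\eta_n)Z_n+C_2\eta_n^2$$

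with constants $C_1,C_2>0$. By the supermartingale convergence theorem, $Z_n$ converges and $\sum\eta_nZ_n<\infty$ almost surely. Hence $Z_n\to0$.

The $v_i$ are independent given $z$. The limiting rate of the neuron for $l$ is thus $p^*(l)\prod_ip^*(v_i\mid l)=p^*(l,\mathbf c,\mathbf u)$, and (1) is the exact posterior. ∎
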